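# One Spare Latent State: Maximum Likelihood for Off-policy Evaluation in Overparameterized POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang & Jiang (2025) showed that maximum likelihood estimation (MLE) evaluates history-dependent policies in POMDPs from polynomially many logged episodes, under belief coverage and a revealing condition. Their algorithm first discards every candidate model that is not revealing. We study the ordinary procedure, which maximizes the likelihood over all POMDPs of a chosen size. If the size is correct, the filter is unnecessary. With one latent state too many, MLE can need as many episodes as importance sampling, although the class is realizable and has polynomially many parameters. In a one-state environment where every policy has value $1/2$, we identify a regime in which, with probability tending to one, *every* local maximizer values a fixed target at exactly $0$ or $1$. For this environment we also derive the asymptotic variance for every target and any number of spare states. Up to polynomial factors, it is the variance of importance sampling, discounted at each step by the number of actions. A weaker form of the failure holds in every environment with a noisy final reward. Selecting a near-maximizer of least observable rank restores the polynomial guarantee.

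## 1 Introduction

In off-policy evaluation (OPE), episodes logged by a behavior policy $\pi_b$ are used to estimate the return of a target policy $\pi_e$. Under partial observability, importance sampling may need about $C_{\mathcal A}^{H-1}$ episodes, where $H$ is the horizon and $1/C_{\mathcal A}$ is the smallest action probability of $\pi_b$. Zhang & Jiang (2025) avoid this cost by fitting a POMDP and evaluating $\pi_e$ in the fitted model.

Their algorithm has a *pre-filtering* step, which removes non-revealing candidates and requires a known bound on the revealing coefficient. Their Theorem 7 motivates this step with an example in which the candidates have a larger state space than the true model. The example has two specially built candidates, each with exponentially many states. Their likelihoods tie, and breaking the tie favorably gives the correct answer.

This says little about the usual practice of choosing a generous number of latent states and fitting all transition and emission probabilities. That class is realizable, and the extra states cost little when predicting the logged data. We therefore ask:

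> *When the likelihood is maximized over all POMDPs of a given size, how many spare latent states can OPE tolerate?*

In general it can tolerate none.

**Table 1.** Evaluating the policy that always takes the logger's rarest action, in the environment of Section 3. The first row has $A=2$ actions, fixed $H\ge4$ and $C_{\mathcal A}\to\infty$. The middle entry of the second row omits a $\mathrm{poly}(H,A)$ factor.

| | MLE, correct size | MLE, one spare state | Importance sampling |
|---|---|---|---|
| Episodes for constant error | $O(1)$ | $\Theta(C_{\mathcal A}^{H-1})$ (Theorem 5) | $\Theta(C_{\mathcal A}^{H-1})$ |
| Normalized asymptotic variance | $1$ | $(C_{\mathcal A}/A)^{H-1}$ (Theorem 6) | $C_{\mathcal A}^{H-1}$ |

Our results make three comparisons.

- **Correct size vs. one spare state.** With the correct size, unfiltered MLE has a polynomial guarantee (Theorem 8). With one spare state, the likelihood can strictly prefer models that make the worst possible prediction, so no tie-breaking rule helps (Theorem 5).
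- **Uniform vs. non-uniform logging.** In our example, the uniform logger is the only i.i.d. logger whose asymptotic variance is subexponential for all targets (Theorem 6). We also find the exact threshold for the typical error. The worst error over all policies is exponentially inflated under every such logger (Theorem 7).
- **One environment vs. all environments.** The exponent $H-1$ appears, at sufficiently small fixed error and failure probability, in every environment with a noisy final reward (Theorem 9).

## 2 Preliminaries

**Notation.** For matrices, $\|\cdot\|_1$ is the induced $\ell_1$ norm. The letters $c,C$ denote positive universal constants. We set $L=H-1$.

**POMDP Setup.** The true model $M^\star$ has $S_h$ latent states at step $h\in[H]$, transition matrices $\mathbb T_{h,a}$ and emission matrices $\mathbb O_h$. The action set $\mathcal A$ has size $A\ge2$, each step has at most $O$ observations, and the reward $R(o_h)\in[0,1]$ is known. We omit the irrelevant last action.

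A trajectory splits into a history $\tau_{h-1}=(o_1,a_1,\dots,o_{h-1},a_{h-1})$ and a future $f_h=(o_h,a_h,\dots,o_H)$. Let $\mathbb P_M(\tau_{h-1},f_h)$ be the probability in model $M$ of these observations when these actions are played. Multiplying by the action probabilities of a policy $\pi$ gives the trajectory law $\mathbb P^\pi_M$. The expected return is $J_M(\pi)$, and $J=J_{M^\star}$.

**Observable Rank.** Two models are *observably equivalent* if they have the same $\mathbb P_M$. Let $r_h(M)$ be the rank of the matrix $[\mathbb P_M(\tau_{h-1},f_h)]$, as in Singh et al. (2004). It is invariant under observable equivalence, and it is at most the number of states of $M$ at step $h$.

**Coverage and Revealing.** Let $\mathbf b(\tau_{h-1})$ be the law of $s_h$ given $\tau_{h-1}$ in $M^\star$, set to zero on impossible histories. We use the uniform conditions of Zhang & Jiang (2025).

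**Assumption 1.** For every $h\le H-1$:

1. All action probabilities of $\pi_b$ are at least $1/C_{\mathcal A}$.
2. $\Sigma_h:=\mathbb E_{\pi_b}[\mathbf b(\tau_{h-1})\mathbf b(\tau_{h-1})^\top]\succeq I/C_{\mathcal H}$.
3. $\|(U_h^\top\operatorname{diag}(U_h\mathbf 1)^{-1}U_h)^{-1}\|_1\le C_{\mathcal R}$, with $0^{-1}:=0$. Here either $U_h=\mathbb O_h$ for all $h$ (*single-step revealing*), or $\pi_b$ is memoryless and $U_h=[\mathbb P^{\pi_b}_{M^\star}(f_h\mid s_h)]$ for all $h$ (*multi-step revealing*).

**Maximum Likelihood.** Given $n$ independent episodes, an MLE $\widehat M$ maximizes $\sum_i\log\mathbb P_M(\tau^{(i)})$ over a class $\mathcal M$. The OPE estimate is $J_{\widehat M}(\pi_e)$. We use the following known bound.

**Lemma 1** (Liu et al., 2022, Proposition 14; finite-class form in Zhang & Jiang, 2025, Appendix D). *Let $\tau^{(i)}\sim\mathbb P^{\pi_i}_{M^\circ}$ be independent, with $M^\circ\in\mathcal M$, and let $\Lambda(M)=\sum_i\log\frac{\mathbb P_M(\tau^{(i)})}{\mathbb P_{M^\circ}(\tau^{(i)})}$. With probability at least $1-\delta$, all $M\in\mathcal M$ satisfy*
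$$\sum_{i=1}^n\|\mathbb P^{\pi_i}_M-\mathbb P^{\pi_i}_{M^\circ}\|_1^2\le C\,(d-\Lambda(M)).$$
*For a finite class one may take $d=C\log(|\mathcal M|/\delta)$. For models with at most $\widehat S$ states per step one may take $d=C[H(\widehat S^2A+\widehat SO)\log(n\widehat SAOH)+\log(n/\delta)]$.*

## 3 Hardness for Maximum Likelihood with Spare States

### 3.1 The Instance and Its Model Class

The *coin POMDP* has one state at every step. The first $L$ observations are blank and give no reward. The last observation is a fair sign $y\in\{\pm1\}$, with reward $(1+y)/2$. Every policy has value $1/2$.

The logger draws actions independently from a distribution $\mu$ with full support. For $a\in\mathcal A^L$, write $\mu(a)=\prod_h\mu(a_h)$. Assumption 1 holds with $C_{\mathcal H}=C_{\mathcal R}=1$ and $C_{\mathcal A}=1/\min\mu$. A history-dependent target is an arbitrary distribution $\pi_e$ on $\mathcal A^L$.

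The learner fits all POMDPs on these actions and observations with $k+1$ states per step, where $k\ge1$. A model matters only through the function $g(a)=\mathbb E_M[y\mid a]$. Its log-likelihood ratio and evaluation error are
$$\ell(g)=\sum_i\log\big(1+y^{(i)}g(a^{(i)})\big),\qquad J_M(\pi_e)-\tfrac12=\tfrac12\mathbb E_{\pi_e}[g].$$

Let $\mathcal G_k$ be the set of functions $g$ that the class realizes. The *depth-$h$ sections* of $g$ are the functions obtained by fixing $a_{1:h}$. Let $\mathcal K_k$ consist of the real functions whose depth-$h$ sections lie in an affine space of dimension at most $k$, for each $h$. This is a closed cone.

The next three lemmas are proved in Appendix A.1.

**Lemma 2.** *We have*
$$\{g\in\mathcal K_k:\|g\|_\infty\le(2k+1)^{-L}\}\subseteq\mathcal G_k\subseteq\{g\in\mathcal K_k:\|g\|_\infty\le1\}.$$
*For $k=1$, the second inclusion is an equality.*

Let $V=L^2(\mu)$, and let $V_0\subset V$ be the mean-zero functions. Each $g\in V^{\otimes L}$ has an orthogonal decomposition $g=g_0+\sum_{t=1}^Lg_t$, where
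$$g_0=\mathbb E_\mu g,\qquad g_t=\mathbb E_\mu[g\mid a_{t:L}]-\mathbb E_\mu[g\mid a_{t+1:L}]\in V_0\otimes V^{\otimes(L-t)}.$$
A *chain* is a sequence of subspaces $E_t\subseteq V^{\otimes(L-t)}$, $t\in[L]$, with $\dim E_t=k_t:=\min\{k,A^{L-t}\}$ and $E_t\subseteq V\otimes E_{t+1}$ for $t<L$.

**Lemma 3** (Rotation symmetry). *A function $g$ lies in $\mathcal K_k$ if and only if some chain satisfies $g_t\in V_0\otimes E_t$ for all $t$. Consequently, for any orthogonal maps $P_t$ of $V_0$ and $Q_j$ of $V$, the isometry*
$$g_0\mapsto g_0,\qquad g_t\mapsto(P_t\otimes Q_{t+1}\otimes\cdots\otimes Q_L)g_t\tag{1}$$
*preserves $\mathcal K_k$.*

This symmetry explains the failure. The maps $Q_j$ mix rare and common actions freely. In the standardized coordinates
$$x(a)=\sqrt{n\mu(a)}\,g(a),$$
a spare state therefore fits noise along rare actions as readily as along common ones. Converting back to a predicted return divides this noise by $\sqrt{n\mu(a)}$.

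**Lemma 4** (Gaussian limit). *Fix $A$ and $L$. Consider a sequence of pairs $(n,\mu)$ such that $n\mu(a)\to\infty$ for $a$ in a set $\mathcal C$, and $n\mu(a)\to0$ otherwise. The datasets can be coupled with independent standard Gaussians $(\zeta(a))_{a\in\mathcal C}$ so that, almost surely:*

1. *Eventually $\ell$ depends only on $(x(a))_{a\in\mathcal C}$. It converges with two derivatives, uniformly on bounded sets, to $\sum_{a\in\mathcal C}\big(\zeta(a)x(a)-x(a)^2/2\big)$.*
2. *These coordinates are eventually uniformly bounded on $\{g:\|g\|_\infty\le1,\ \ell(g)\ge0\}$.*

### 3.2 Every Maximizer Makes the Worst Possible Prediction

A *local maximizer* is a $g\in\mathcal G_1$ with $\ell(g)>-\infty$ that maximizes $\ell$ on a neighborhood in $\mathcal G_1$. Every MLE is one.

**Theorem 5.** *Fix $H\ge4$, $\mathcal A=\{0,1\}$ and $k=1$. Let $\mu(1)=p$, and let $\pi_e$ always play action $1$. Suppose that*
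$$np^{H-2}\to\infty\quad\text{and}\quad np^{H-1}\to0.$$
*With probability tending to one, every local maximizer assigns $\pi_e$ a value in $\{0,1\}$.*

If instead $np^{H-1}\to\infty$ with $p\to0$, Lemma 4 shows that every MLE is consistent. So the sample size beyond which MLE reliably has error at most $1/4$ is $\Theta(C_{\mathcal A}^{H-1})$ as $C_{\mathcal A}=1/p\to\infty$. Since $H$ is arbitrary, no guarantee polynomial in $H$ and $C_{\mathcal A}$ is possible.

**Proof.** Let $*=(1,\dots,1)$ and apply Lemma 4 with $\mathcal C=\mathcal A^L\setminus\{*\}$. We work in the coordinates $x$, with the Euclidean inner product. The aim is to show that the constraint $|g(*)|\le1$ must be active.

*Step 1: a limiting critical point.* Put $e=(\sqrt{1-p},\sqrt p)$, $e^\perp=(-\sqrt p,\sqrt{1-p})$ and $\lambda_j=(\cos\theta_j,\sin\theta_j)$. By Lemma 3, the cone is the image of
$$\Phi_p(\alpha,\theta)=\alpha_0e^{\otimes L}+\sum_{t=1}^L\alpha_t\,e^{\otimes(t-1)}\otimes e^\perp\otimes\lambda_{t+1}\otimes\cdots\otimes\lambda_L .$$
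There are $2L$ parameters, $\alpha_0,\dots,\alpha_L$ and $\theta_2,\dots,\theta_L$, and $\|\Phi_p\|=\|\alpha\|$. As $p\to0$, the map $\Phi_p$ converges with two derivatives on compact sets to $\Phi_0$. In the limit, $e$ and $e^\perp$ become the coordinate vectors $e_0$ and $e_1$.

Let $g$ be a local maximizer. The segment from $0$ to $g$ is feasible and $\ell$ is concave, so $\ell(g)\ge\ell(0)=0$. Lemma 4 then bounds $x(a)$ for $a\ne*$, which gives $g(a)\to0$ for these $a$. Also $|x(*)|\le\sqrt{np^L}\to0$, so $\alpha$ is bounded.

Suppose that infinitely often some local maximizer has $|g(*)|<1$. By Lemma 2, its parameters are eventually an unconstrained local maximum of $\ell\circ\Phi_p$. Passing to a subsequence gives $(\alpha,\theta)$ such that $x=\Phi_0(\alpha,\theta)$ has $x(*)=0$, and
$$F=\sum_{a\ne*}\big(\zeta(a)\Phi_0(a)-\Phi_0(a)^2/2\big)$$
has zero gradient and negative semidefinite Hessian there. It suffices to show that, almost surely, no such point exists.

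*Step 2: a dimension count.* Set $\zeta(*)=0$. Then $\zeta$ has a density on the hyperplane $\mathcal N=\{z:z(*)=0\}$. The residual $\xi=\zeta-x$ lies in $\mathcal N$ and is orthogonal to every partial derivative of $\Phi_0$.

We use the following observation. Suppose $x\in\mathcal N$ ranges over a smooth $m$-parameter family. Suppose $\xi$ is orthogonal to more than $m$ vectors that depend smoothly on these parameters and have linearly independent projections onto $\mathcal N$. Then the possible values of $\zeta=x+\xi$ form a null set, because they are the smooth image of a manifold of dimension less than $\dim\mathcal N$.

Write $\psi_t=\partial\Phi_0/\partial\alpha_t$ and $\partial_j=\partial/\partial\theta_j$. The vectors $\psi_0,\dots,\psi_L$ and $\partial_j\psi_t$, for $1\le t<j\le L$, are orthonormal. Stationarity gives $\alpha_L=\zeta(0,\dots,0,1)$, which is nonzero almost surely. Let $t\ge1$ be the first index with $\alpha_t\ne0$.

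*Step 3: the case $t\ge2$.* Here $x$ depends only on $\alpha_0,\alpha_t,\dots,\alpha_L,\theta_{t+1},\dots,\theta_L$. The partial derivatives in these parameters are nonzero, orthogonal, and zero at $*$. We need one more condition.

Since $F$ is constant in $\theta_t$ when the other parameters are held fixed, $\partial_t^2F=0$. Negative semidefiniteness forces
$$0=\frac{\partial^2F}{\partial\alpha_{t-1}\partial\theta_t}=\langle\xi,\partial_t\psi_{t-1}\rangle.$$
We also have $\xi\perp\psi_{t-1}$. Hence $\xi$ is orthogonal to
$$\cos\theta_t\,\psi_{t-1}-\sin\theta_t\,\partial_t\psi_{t-1}=e_0^{\otimes(t-2)}\otimes e_1\otimes e_0\otimes\lambda_{t+1}\otimes\cdots\otimes\lambda_L.$$
This vector depends only on the listed parameters, vanishes at $*$, and is orthogonal to the listed derivatives. By Step 2, the case has probability zero.

*Step 4: the case $t=1$.* Now $0=x(*)=\alpha_1\prod_{j\ge2}\sin\theta_j$, so $\sin\theta_j=0$ for some $j$. Fixing this angle leaves $2L-1$ parameters. All $2L$ partial derivatives of $\Phi_0$ are nonzero and orthogonal. Let $\mathcal T$ be their span.

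Suppose that $\cos\theta_i\ne0$ for some $i\ne j$. Form the product tensor with factor $\partial_i\lambda_i$ in position $i$, factor $\partial_j\lambda_j$ in position $j$, and $e_1$ elsewhere. It is orthogonal to $\mathcal T$, and its value at $*$ is $\cos\theta_i\cos\theta_j\ne0$. So the indicator of $*$ is not in $\mathcal T$, and all $2L$ conditions remain independent on $\mathcal N$. Step 2 applies.

Otherwise, every angle takes one of finitely many values modulo $2\pi$, and only $L+1$ parameters remain. At least $2L-1$ conditions are independent on $\mathcal N$. Since $L\ge3$, we have $2L-1>L+1$, and Step 2 applies locally on the parameter set. ∎

### 3.3 The Asymptotic Error for Any Number of Spare States

We now fix the logger and let $n\to\infty$. Let $\pi_e(a_{t:L})$ denote the marginal probability of a suffix, and define
$$\rho_t=\sum_{a_{t:L}}\frac{\pi_e(a_{t:L})^2}{\mu(a_{t:L})},\qquad\rho_{L+1}=1.$$
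We multiply all errors by $2\sqrt n$. In this normalization the one-state MLE, which is the sample mean, has variance $1$. Importance sampling with baseline $1/2$ has variance
$$\rho_1=1+\sum_{t=1}^L(\rho_t-\rho_{t+1}).$$

**Theorem 6.** *For every $k\ge1$, every target and every choice of MLE, $2\sqrt n\,(J_{\widehat M}(\pi_e)-J(\pi_e))$ converges in law to a centered variable $X$ with*
$$\mathbb EX^2=1+\sum_{t=1}^L\kappa_t\,\frac{\rho_t-\rho_{t+1}}{A^{L-t}}.$$
*The coefficients do not depend on either policy. They satisfy $\kappa_t\ge1$ and $\sum_t\kappa_t\le Ck^2L\log(2L)$.*

The proof is in Appendix A.2. Under uniform logging, $\rho_t\le A^{L-t+1}$, so the variance is $O(Ak^2L\log(2L))$ for every history-dependent target.

If the target draws its actions i.i.d. from $\nu$, put $\rho=\sum_{b\in\mathcal A}\nu(b)^2/\mu(b)$. Then
$$\mathbb EX^2=1+(\rho-1)\sum_t\kappa_t(\rho/A)^{L-t},$$
which grows exponentially exactly when $\rho>A$. Every non-uniform logger has such a target, namely the one that always plays its rarest action.

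A large variance could come from rare datasets, so we also determine the typical error. Let $u$ be uniform on the unit sphere of $\mathbb R^A$, and set $\beta_A=\exp(-\mathbb E\log u_1^2)$. In particular, $\beta_2=4$.

**Theorem 7.** *Fix $A$, $k$, $\mu$ and $\nu\ne\mu$. Take $n\to\infty$ first, and then $L\to\infty$.*

1. *For the i.i.d. target $\nu$, we have $\frac1L\log X^2\ge\log(\rho/\beta_A)-o_P(1)$. If $k=1$, then*
$$\tfrac1L\log(1+X^2)\to\max\{0,\log(\rho/\beta_A)\}\quad\text{in probability.}$$
2. *Let $k=1$, and let $X_{\max}$ be the limit in law of $2\sqrt n\max_\pi|J_{\widehat M}(\pi)-J(\pi)|$. Then*
$$\tfrac1L\log X_{\max}^2\to\mathbb E\log\max_{b\in\mathcal A}\frac{u_b^2}{\mu(b)}>0\quad\text{in probability.}$$
3. *With probability tending to one, the limiting log-likelihood gain of $\widehat M$ over the best one-state model is at least $cL\log L$.*

The proof is in Appendix A.3. With two actions and one spare state, the target that always plays the rarer action has an exponentially inflated typical error exactly when $C_{\mathcal A}>4$. Part 2 shows that uniform logging does not protect all policies simultaneously, which matters if the model is used for planning. By part 3, a penalty of $O(1)$ per parameter, such as AIC, selects the larger model, since that model has only $O(L)$ parameters for fixed $A$ and $k$.

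## 4 Positive Results without Pre-filtering

We return to general POMDPs and consider the following rule, with $d$ as in Lemma 1.

- **Fit:** Keep the models whose log-likelihood is within $d$ of the maximum.
- **Select:** Among these, choose $\widehat M$ to minimize $\sum_{h<H}r_h(M)$.

The rule needs no knowledge of $S_h$, $C_{\mathcal H}$, $C_{\mathcal R}$ or $\pi_b$.

**Theorem 8.** *Suppose $M^\star$ satisfies Assumption 1 and is observably equivalent to a model in $\mathcal M$. With probability at least $1-\delta$, the selected model satisfies*
$$\sup_\pi|J_{\widehat M}(\pi)-J(\pi)|\le CH^2C_{\mathcal A}C_{\mathcal H}C_{\mathcal R}\sqrt{d/n},$$
*where the supremum is over all history-dependent policies. If all candidates have at most $S_h$ states at each step $h<H$, the same bound holds for every unfiltered MLE.*

The proof is in Appendix B. A model that fits the logs needs $S_h$ dimensions to reproduce the dependence between past and future. If it has no further dimensions, it cannot store behavior that the logs fail to show.

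Theorems 4 and 5 of Zhang & Jiang (2025) assume that the candidates share the true state space. Under uniform coverage, their filter can therefore be dropped. Our bound also saves a factor of $C_{\mathcal R}$ over their uniform-coverage bound, though it does not give their policy-specific refinement. The rank rule further covers observable-equivalent realizability, where their Theorem 7 shows that MLE fails both with and without the filter.

## 5 Spare States in General Environments

The high-probability results of Section 3 rely on the structure of the coin POMDP. The loss of a polynomial guarantee is much more general.

Let $M^\star$ be any POMDP whose final reward is binary, with conditional mean in $[1/4,3/4]$ at every final state. Put $S=\max_hS_h$. Suppose the logger ignores observations and plays a sequence $a^\circ\in\mathcal A^L$ with probability $0<q\le1/2$. The target always plays $a^\circ$. We consider two classes:

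- All POMDPs with $S_h+1$ states at step $h$. In this case set $\Delta=S^{-H}/4$.
- All POMDPs with $2S_h$ states at step $h$. In this case set $\Delta=1/4$.

**Theorem 9.** *Let $D$ be either $(AO)^H$ or the tabular value of $d$ in Lemma 1 at $\delta=1/2$. Let $m=\lceil CH^2D/\Delta^2\rceil$. If $m\le n\le1/q$, then with probability at least $\frac18\left(\frac{nq}{4m}\right)^m$, every MLE satisfies*
$$J_{\widehat M}(\pi_e)\ge J(\pi_e)+\Delta/2.$$

Taking $D=(AO)^H$ and $n=\lfloor1/q\rfloor$ gives an error and a failure probability that are small but do not depend on the logger. With $q=C_{\mathcal A}^{-(H-1)}$, one spare state thus forces $\Omega(C_{\mathcal A}^{H-1})$ episodes in every such environment.

The other choice of $D$ is informative even for a uniform logger with two actions. With doubled states and $n=2^{H-1}\ge m$, the error is at least $1/8$ with probability at least $\exp(-\mathrm{poly}(H,S,O))$. This rules out a bound of the form $\mathrm{poly}\cdot\sqrt{\log(1/\delta)/n}$.

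**Proof.** We construct a candidate $M'$ by adding a flag to $M^\star$. For the doubled class, the flag stays on while the actions follow $a^\circ$. For the smaller class, fix a latent path that has probability at least $S^{-H}$ under $a^\circ$. The flag stays on while both the actions and the states follow their prescribed paths, which takes one extra state per step. In both cases, a flagged final state emits its usual observation conditioned on reward $1$.

Then $J_{M'}(\pi_e)\ge J(\pi_e)+\Delta$. The two models agree on all other action sequences, and $\mathbb P_{M'}\le4\mathbb P_{M^\star}$ on $a^\circ$.

For $I\subseteq[n]$ of size $m$, let $\mathcal E_I$ be the event that exactly the episodes in $I$ play $a^\circ$. In either model it has probability $q^m(1-q)^{n-m}\ge q^m/4$. Given $\mathcal E_I$, the episodes are independent. Those in $I$ follow $\pi_e$, and the rest follow the logger conditioned on avoiding $a^\circ$.

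Suppose the data come from $M'$. We claim that, with conditional probability at least $1/2$, every MLE satisfies
$$m\,\|\mathbb P^{\pi_e}_{\widehat M}-\mathbb P^{\pi_e}_{M'}\|_1^2\le CD.\tag{2}$$
For $D=d$, this is Lemma 1. For $D=(AO)^H$, note that the MLE minimizes the sum, weighted by group size, of the KL divergences from the two groups' empirical laws to their model laws. At $M'$ this sum has expectation at most $2D$, because $\mathrm{KL}\le\chi^2$. Markov's inequality, Pinsker's inequality and the triangle inequality give (2).

By the choice of $m$, (2) implies $J_{\widehat M}(\pi_e)\ge J_{M'}(\pi_e)-\Delta/2$. Changing the data law from $M'$ to $M^\star$ reduces the conditional probability by a factor of at most $4^m$. Summing over the $\binom nm\ge(n/m)^m$ disjoint events $\mathcal E_I$ completes the proof. ∎

## 6 Related Works

**OPE in POMDPs.** Uehara et al. (2023) introduced future-dependent value functions. Zhang & Jiang (2024) developed belief and outcome coverage and the weighted inverse used in Appendix B. Zhu & Lu (2026) study coverage through a metric on beliefs. The closest work is Section 5 of Zhang & Jiang (2025). The flag in our Theorem 9 adapts their example, which is a combination lock of the kind used by Krishnamurthy et al. (2016). Jajoo (2026) and Luo et al. (2026) prove exponential lower bounds for all estimators under history-dependent logging. Our lower bounds concern MLE on instances that are statistically easy.

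**Likelihood in Singular Models.** Gaussian projection onto a limiting cone goes back to Chernoff (1954); see also Drton (2009). Fukumizu (1999) computes the excess in-distribution error of overparameterized reduced-rank regression. Gassiat & Keribin (2000) study likelihood ratios for overfitted hidden Markov models. Pham et al. (2026) study latent recovery under over-specification, and Zhang et al. (2026) relate likelihood convergence to parameter convergence in POMDPs. Our quantity is the error under a different policy, as a function of the horizon. Ge et al. (2024) prove that MLE is optimal for well-specified covariate shift under regularity conditions. Theorem 6 shows an exponential loss in a well-specified class with singular Fisher information.

**Spectral and Tensor Methods.** The cone $\mathcal K_k$ is related to the tangent cones of tensor train varieties (Kutschan, 2018). Our net argument follows the standard one for random tensors (Tomioka & Suzuki, 2014). Appendix B uses operator perturbation in the style of Hsu et al. (2012) and Liu et al. (2022). Kulesza et al. (2014) study the complementary problem of spectral learning with too small a rank.

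## 7 Conclusion

Unfiltered MLE has a polynomial OPE guarantee at the correct number of latent states and can lose it with one more. Selection by observable rank recovers the guarantee. Our high-probability lower bounds are asymptotic and concern one environment, while the general finite-sample bound has a small failure probability. It remains open whether uniform logging keeps the typical error of each fixed target polynomial in every environment satisfying Assumption 1.

## A Proofs for Section 3

### A.1 Proofs of Lemmas 2–4

**Proof of Lemma 2.** In any model, a depth-$h$ section is a convex combination of the $k+1$ functions associated with the states at step $h+1$. This gives the second inclusion.

For the first, let $g\in\mathcal K_k$. We construct simplices $T_h$ inside the affine hull of the depth-$h$ sections, starting from $T_0=\{g\}$.

Let $Y$ be the finite set of functions obtained by fixing the first argument of a vertex of $T_{h-1}$. Its affine dimension $r$ is at most $k$. Choose $y_0,\dots,y_r\in Y$ spanning a simplex of maximal volume. By Cramer's rule, every point of $Y$ has barycentric coordinates in $[-1,1]$. Hence $Y$ lies in the simplex $T_h$ with vertices $(r+1)y_j-\sum_{i\ne j}y_i$. The largest sup norm of a vertex grows by a factor of at most $2k+1$.

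Use the vertices of $T_h$ as the states at step $h+1$, and barycentric coordinates in $T_h$ as transition probabilities. The vertices of $T_L$ are numbers in $[-1,1]$, which we use as the conditional means of $y$. After padding with unused states, this model realizes $g$.

When $k=1$, the convex hull of $Y$ is already a simplex. Taking it as $T_h$ avoids any growth in norm. ∎

**Proof of Lemma 3.** Let $E_h(g)$ be the span of the differences of depth-$h$ sections. Equivalently,
$$E_h(g)=\{\mathbb E_\mu[\varphi(a_{1:h})\,g\mid a_{h+1:L}]:\mathbb E_\mu\varphi=0\}.$$
Decompose $\varphi=\sum_{t=1}^h\varphi_t$ in the same way as $g$. Contracting $\varphi_t$ against $g_0$, or against $g_s$ with $s\ne t$, gives zero. Therefore $E_h(g)$ is spanned by the depth-$h$ sections of $g_1,\dots,g_h$. In particular,
$$g_h\in V_0\otimes E_h(g),\qquad E_h(g)\subseteq V\otimes E_{h+1}(g).$$

If $g\in\mathcal K_k$, enlarge these spaces to dimension $k_h$ in the order $h=L,\dots,1$. The inclusions can be preserved because $Ak_{h+1}\ge k_h$, so this gives a chain. Conversely, if a chain has $g_t\in V_0\otimes E_t$ for all $t$, then $E_h(g)\subseteq E_h$, and so $g\in\mathcal K_k$.

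Finally, replacing each $E_t$ by $(Q_{t+1}\otimes\cdots\otimes Q_L)E_t$ takes chains to chains. This proves invariance under (1). ∎

**Proof of Lemma 4.** Let $N_a$ count the episodes with action sequence $a$, and let $Y_a$ be the sum of their labels. Outside $\mathcal C$, we have $N_a=0$ with probability tending to one. On $\mathcal C$, we have $N_a/(n\mu(a))\to1$ in probability, and the variables $\zeta_n(a)=Y_a/\sqrt{n\mu(a)}$ converge jointly to independent standard Gaussians. By Skorokhod's representation theorem, we may assume that these limits hold almost surely.

The function $\ell$ is a sum over coordinates, vanishes at zero, and satisfies
$$\frac{\partial\ell}{\partial x(a)}=\frac{\zeta_n(a)-\frac{N_a}{n\mu(a)}x(a)}{1-x(a)^2/(n\mu(a))}.$$
This gives part 1.

For part 2, use $\log(1+z)\le z-z^2/8$ on $(-1,1]$. If $\ell(g)\ge0$, Cauchy–Schwarz gives
$$\sum_{a\in\mathcal C}N_ag(a)^2\le64\sum_{a\in\mathcal C}Y_a^2/N_a.$$
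The right side converges, which bounds the coordinates. ∎

### A.2 Proof of Theorem 6

Norms and inner products are now those of $V^{\otimes L}$.

*The limit.* Apply Lemma 4 with $\mathcal C=\mathcal A^L$. The function $Z(a)=\zeta(a)/\sqrt{\mu(a)}$ is a standard Gaussian vector in $V^{\otimes L}$. For any MLE $\widehat g$, the sequence $\sqrt n\,\widehat g$ is bounded. By Lemma 2, $z/\sqrt n$ is eventually feasible for each $z\in\mathcal K_k$. Hence every limit point of $\sqrt n\,\widehat g$ maximizes $\langle Z,z\rangle-\|z\|^2/2$ over $\mathcal K_k$, and is therefore a nearest point to $Z$.

The nearest point in a closed set is unique wherever the distance function is differentiable, which holds almost everywhere. Call this point $v$. Then $\sqrt n\,\widehat g\to v$, and
$$X=\langle v,w\rangle=v_0+\sum_{t=1}^LX_t,\qquad w(a)=\frac{\pi_e(a)}{\mu(a)},\qquad X_t=\langle v_t,w_t\rangle.$$
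The constant component is unconstrained, so $v_0=Z_0\sim N(0,1)$.

*The variance.* By Lemma 3 and uniqueness, the law of $v$ is invariant under (1). Taking $P_t=\pm I$ shows that the summands of $X$ are centered and uncorrelated. Averaging each tensor factor over its orthogonal group shows that $v_t$ is isotropic in a space of dimension $(A-1)A^{L-t}$. Since $\|w_t\|^2=\rho_t-\rho_{t+1}$, the formula follows with
$$\kappa_t=\mathbb E\|v_t\|^2/(A-1).$$
Lemma 3 describes the cone using only the Euclidean spaces $V$ and $V_0$. Thus $\kappa_t$ does not depend on $\mu$.

*The lower bound on $\kappa_t$.* For a chain $E$, let $\eta_s(E)$ be the squared norm of the projection of $Z_s$ onto $V_0\otimes E_s$. Then $\|v_t\|^2=\eta_t(E^*)$ for a chain $E^*$ that maximizes $\sum_s\eta_s$.

The set of chains is compact. Choose a maximizer $E^\circ$ of $\sum_{s\ne t}\eta_s$ as a measurable function of $(Z_s)_{s\ne t}$. Comparing the two optimality conditions gives $\eta_t(E^*)\ge\eta_t(E^\circ)$. Since $Z_t$ is independent of $E^\circ$,
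$$\|v_t\|^2\ \text{ stochastically dominates }\ \chi^2_{A-1}.\tag{3}$$
Hence $\kappa_t\ge1$.

*The upper bound.* Each chain consists of the ranges of isometries defined by $\Psi_L=1$ and $\Psi_t=(I\otimes\Psi_{t+1})W_t$, where $W_t:\mathbb R^{k_t}\to V\otimes\mathbb R^{k_{t+1}}$ is an isometry. Every unit vector of $\mathcal K_k$ therefore has the form
$$\alpha_0+\sum_t(I\otimes\Psi_t)\alpha_t,\qquad\alpha_t\in V_0\otimes\mathbb R^{k_t},\qquad\|\alpha\|=1.$$
Such an expression lies in $\mathcal K_k$ even when the $W_t$ are arbitrary matrices.

Replace the $W_t$, one at a time, by points of a $1/(4L)$-net of isometries in operator norm. Then replace $\alpha$ by a point of a $1/4$-net of the unit sphere. Each replacement changes the vector by an element of $\mathcal K_k$, and the norms of these changes sum to at most $1/2$. The resulting set $\mathcal Z$ of unit vectors has
$$|\mathcal Z|\le(1+8L)^{Ak^2L}\,9^{1+AkL}.$$
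Because $\|v\|=\sup\{\langle Z,z\rangle:z\in\mathcal K_k,\ \|z\|=1\}$, we obtain
$$\|v\|\le\max_{z\in\mathcal Z}\langle Z,z\rangle+\|v\|/2.$$
A Gaussian union bound now gives
$$\mathbb E\|v\|^2\le CAk^2L\log(2L).\tag{4}$$
Dividing by $A-1$ bounds $\sum_t\kappa_t$. ∎

### A.3 Proof of Theorem 7

Throughout, we may apply (1) to $v$ with independent Haar-distributed maps, since this preserves its law.

*Part 1, lower bound.* Put $\omega=\nu/\mu\in V$, so that $w_t=(\omega-1)\otimes\omega^{\otimes(L-t)}$. After the random rotation,
$$X_t^2\overset{d}{=}\|v_t\|^2(\rho-1)\rho^{L-t}\,\Xi_t^2.$$
Here $\Xi_t$ is the contraction of $v_t/\|v_t\|$ with independent uniform unit vectors, one in $V_0$ and $L-t$ in $V$.

For a unit tensor $T$, a singular value decomposition gives $\|T(u,\cdot)\|^2=\sum_i\sigma_i^2u_i^2$ in suitable coordinates, with $\sum_i\sigma_i^2=1$. For $0<s<1/2$, convexity implies
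$$\mathbb E\|T(u,\cdot)\|^{-2s}\le m_s:=\mathbb E|u_1|^{-2s}<\infty.$$
Contracting one factor at a time yields $\mathbb E|\Xi_t|^{-2s}\le m_s'\,m_s^{L-t}$, where $m_s'$ is the corresponding moment for $V_0$. Moreover, $s^{-1}\log m_s\to\log\beta_A$ as $s\downarrow0$.

Fix $\epsilon>0$ and put $b_L=(\rho e^{-\epsilon}/\beta_A)^{L/2}$. By (3) and Markov's inequality with small $s$, we have $\Pr(|X_t|\ge b_L)\to1$ for each fixed $t$.

It remains to exclude cancellation. The joint law of $(v_0,X_1,\dots,X_L)$ is invariant under independent sign changes of the $X_t$. The Littlewood–Offord inequality (Erdős, 1945) states that a randomly signed sum of $m$ numbers, each of magnitude at least $b$, lies in a given open interval of length $2b$ with probability at most $2^{-m}\binom m{\lfloor m/2\rfloor}\le m^{-1/2}$. Applying it to $X_1,\dots,X_m$ gives
$$\limsup_{L\to\infty}\Pr(|X|<b_L)\le m^{-1/2}.$$
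Now let $m\to\infty$.

*Part 1, upper bound for $k=1$.* Here $v_t=\alpha_t\otimes\lambda_{t+1}\otimes\cdots\otimes\lambda_L$, with $\alpha_t\in V_0$ and unit vectors $\lambda_j\in V$. After the random rotation, the $\lambda_j$ are independent and uniform. We have
$$|X|\le\|v\|\Big(1+L\sqrt\rho\,\max_t\prod_{j>t}|\langle\lambda_j,\omega\rangle|\Big).$$
The variables $\log\langle\lambda_j,\omega\rangle^2$ are i.i.d. and integrable, with mean $\log(\rho/\beta_A)$. By the law of large numbers, their largest suffix sum is $L\max\{0,\log(\rho/\beta_A)\}+o_P(L)$. Together with (4), this gives the matching bound.

*Part 2.* The worst policy is a fixed action sequence, so $X_{\max}=\|v\|_\infty$. Since $v_1=v-\mathbb E_\mu[v\mid a_{2:L}]$, we have $\|v_1\|_\infty\le2\|v\|_\infty$. Also $\|z\|\le\|z\|_\infty\le\sqrt{C_{\mathcal A}}\|z\|$ for $z\in V$. Therefore
$$\tfrac12\|v_1\|\prod_{j=2}^L\|\lambda_j\|_\infty\le X_{\max}\le(1+L\sqrt{C_{\mathcal A}})\,\|v\|\prod_{j=2}^L\|\lambda_j\|_\infty.$$
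The limit follows from (3), (4) and the law of large numbers. It is positive because $\max_bu_b^2/\mu(b)>1$ almost surely.

*Part 3.* Twice the likelihood gain converges to $\|v\|^2-Z_0^2$. This is at least $\langle Z_1,z\rangle^2$ for every unit product tensor $z\in V_0\otimes V^{\otimes(L-1)}$.

Fix the first factor of $z$. Take the others to be $(\cos\theta_j,\sin\theta_j)$ in a fixed plane of $V$, with $\theta\in[0,1]^{L-1}$. By volume comparison, a maximal $1$-separated set of such $\theta$ has at least $(cL)^{(L-1)/2}$ points. Distinct points give tensors with inner product
$$\prod_j\cos(\theta_j-\theta_j')\le e^{-\|\theta-\theta'\|_2^2/2}\le e^{-1/2}.$$
By Sudakov's inequality, the expected maximum of $\langle Z_1,z\rangle$ is at least $c\sqrt{L\log L}$ for large $L$. This maximum is $1$-Lipschitz in $Z_1$, so Gaussian concentration completes the proof. ∎

## B Proofs for Section 4

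Write $\bar C=C_{\mathcal A}C_{\mathcal H}C_{\mathcal R}$. Each of the three factors is at least one.

**Lemma 10.** *Let $M^\star$ satisfy Assumption 1. For any POMDP $M$, put $\eta=\bar C\,\|\mathbb P^{\pi_b}_M-\mathbb P^{\pi_b}_{M^\star}\|_1$.*

1. *If $\eta\le1/2$, then $r_h(M)\ge S_h$ for all $h<H$.*
2. *If $r_h(M)\le S_h$ for all $h<H$, then $\|\mathbb P^\pi_M-\mathbb P^\pi_{M^\star}\|_1\le8H\eta$ for every policy $\pi$.*

**Proof.** The weighted inverse
$$U_h^\dagger=(U_h^\top\operatorname{diag}(U_h\mathbf 1)^{-1}U_h)^{-1}U_h^\top\operatorname{diag}(U_h\mathbf 1)^{-1}$$
satisfies $U_h^\dagger U_h=I$ and $\|U_h^\dagger\|_1\le C_{\mathcal R}$.

For $h<H$, define a linear map $D_h$ on functions $x$ of the future $f_h$. In the multi-step case, multiply $x(f_h)$ by the logger's action probabilities along $f_h$, then apply $U_h^\dagger$. In the single-step case, average $x$ uniformly over the actions, sum over $o_{h+1:H}$, then apply $U_h^\dagger$. Let $D_H$ be the identity.

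Let $\pi_b(\tau)$ be the product of the action probabilities along $\tau$. Define a matrix with $S_h$ columns by
$$K_h^M=\sum_{\tau_{h-1}}\pi_b(\tau_{h-1})\,\mathbb P_M(\tau_{h-1},\cdot)\,\big(\Sigma_h^{-1}\mathbf b(\tau_{h-1})\big)^\top.$$
Both $D_h$ and the weights $\Sigma_h^{-1}\mathbf b$ come from $M^\star$. The weights have entries bounded in magnitude by $C_{\mathcal H}$. Set
$$G_h^M=D_hK_h^M,\qquad N_h^M(o,a)=D_{h+1}\big[K_h^M(o,a,\cdot)\big],$$
where the bracket restricts the rows to futures that begin with $(o,a)$.

Column $s$ of $K_h^{M^\star}$ is $\mathbb P_{M^\star}(\cdot\mid s_h=s)$. Hence $G_h^{M^\star}=I$ and $N_h^{M^\star}(o,a)=\mathbb T_{h,a}\operatorname{diag}(\mathbb O_h(o\mid\cdot))$, with an additional left factor $\mathbb O_H$ when $h=H-1$.

For a family of matrices, define
$$\|N\|_\diamond=\max_s\sum_o\max_a\|N(o,a)e_s\|_1.$$
Then $\|N_h^{M^\star}\|_\diamond=1$, and $\sum_o\max_a\|N(o,a)x\|_1\le\|N\|_\diamond\|x\|_1$ for every $x$. The definitions give
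$$\|G_h^M-I\|_1\le\eta,\qquad\|N_h^M-N_h^{M^\star}\|_\diamond\le\eta.\tag{5}$$
Indeed, the weights contribute $C_{\mathcal H}$ and the inverse contributes $C_{\mathcal R}$. For the second inequality, replace the maximum over $a$ by a sum and insert $1\le C_{\mathcal A}\pi_b(a\mid\tau_{h-1},o)$. What remains is the $\ell_1$ distance between the two logged laws, or between their marginals.

If $\eta\le1/2$, then $G_h^M$ is invertible. So $K_h^M$ has $S_h$ independent columns in the span of the functions $\mathbb P_M(\tau_{h-1},\cdot)$. This proves part 1.

For part 2 we may assume $4H\eta\le1$, since otherwise the bound exceeds $2$. The rank assumption now implies that the columns of $K_h^M$ are a basis of that span. With $z_M(\tau_{h-1})=D_h\mathbb P_M(\tau_{h-1},\cdot)$, *every* history therefore satisfies
$$\mathbb P_M(\tau_{h-1},\cdot)=K_h^M(G_h^M)^{-1}z_M(\tau_{h-1}).$$
It follows that
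$$z_M(\tau_{h-1},o,a)=B_h^M(o,a)\,z_M(\tau_{h-1}),\qquad B_h^M=N_h^M(G_h^M)^{-1}.$$
By (5), $\|(G_h^M)^{-1}\|_1\le2$ and $\|(G_h^M)^{-1}-I\|_1\le2\eta$. Thus $\|B_h^M-N_h^{M^\star}\|_\diamond\le4\eta$.

Fix a policy $\pi$, and let
$$\varepsilon_h=\sum_{\tau_{h-1}}\pi(\tau_{h-1})\,\|z_M(\tau_{h-1})-z_{M^\star}(\tau_{h-1})\|_1.$$
For $h<H$, we have $z_{M^\star}(\tau)=\mathbb P_{M^\star}(\tau)\mathbf b(\tau)$, so $\sum_\tau\pi(\tau)\|z_{M^\star}(\tau)\|_1=1$. The recursion for $z$ gives
$$\varepsilon_1\le\eta,\qquad\varepsilon_{h+1}\le(1+4\eta)\varepsilon_h+4\eta.$$
Since $D_H$ is the identity,
$$\|\mathbb P^\pi_M-\mathbb P^\pi_{M^\star}\|_1=\varepsilon_H\le(1+4\eta)^H-1\le8H\eta.\qquad∎$$

**Proof of Theorem 8.** Apply Lemma 1 with a candidate $M^\circ$ that is observably equivalent to $M^\star$. On its event, $\Lambda(M)\le d$ for every candidate, so the fitting step keeps $M^\circ$. Every retained model has $\Lambda(M)\ge-d$, and hence
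$$\|\mathbb P^{\pi_b}_M-\mathbb P^{\pi_b}_{M^\star}\|_1\le\varepsilon:=\sqrt{2Cd/n}.$$

If $\bar C\varepsilon>1/2$, the claimed bound is trivial. Otherwise, part 1 of Lemma 10 shows that every retained model has $r_h\ge S_h$ for all $h<H$. Since $r_h(M^\circ)\le S_h$, a retained model of least total rank has $r_h=S_h$ for all $h<H$. Part 2 then bounds its evaluation error by $8H^2\bar C\varepsilon$, simultaneously for all policies.

If every candidate has at most $S_h$ states at each step $h<H$, part 2 applies directly to every MLE. ∎
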